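# Sharp Converse Guarantees of Trace Norm and Augmented Trace Norm Models in Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the null-space property (NSP) behind the known guarantees for minimizing $\|\mathcal X\|_*$ and $\|\mathcal X\|_*+\frac1{2\alpha}\|\mathcal X\|_F^2$ is necessary. It is for matrices. We show that it is not for $n\times\cdots\times n$ tensors of order $N\ge3$, and we determine the gap. To force the NSP of rank $r\ge2$, the trace norm model must recover all tensors up to a rank of order $\sqrt{rn}$. For $n^{1/(N-1)}+1\le r=o(n)$, the threshold is $(\frac12+o(1))(N-1)\sqrt{rn}$. For the augmented model with $\alpha=10\max_i\|X^0_{(i)}\|_2$, its order is $\min\{\sqrt{rn},r^{3/2}\}$. Unlike for matrices, the trace norm model can also recover all tensors of rank $r$ while the augmented model misses one of them for every finite $\alpha$.

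## I. Introduction

Low-rank tensor recovery seeks an $N$-way tensor $\mathcal X^0$ with low-rank unfoldings from linear measurements $b=\mathfrak F(\mathcal X^0)$. The standard convex model [2], [3] is
$$\min_{\mathcal X}\{\|\mathcal X\|_*:\mathfrak F(\mathcal X)=b\},\qquad \|\mathcal X\|_*:=\frac1N\sum_{i=1}^N\|X_{(i)}\|_*.\tag{1}$$
Following Lai and Yin [4], Shi, Han, Zheng, Deng and Li [1] studied the augmented model
$$\min_{\mathcal X}\Big\{\|\mathcal X\|_*+\frac1{2\alpha}\|\mathcal X\|_F^2:\mathfrak F(\mathcal X)=b\Big\}.\tag{2}$$
They proved that (1) recovers all tensors of rank at most $(r,\dots,r)$ if every nonzero $\mathcal H\in\mathrm{Null}(\mathfrak F)$ satisfies
$$h_r(\mathcal H):=\sum_{i=1}^N\sum_{l\le r}\sigma_l(H_{(i)})\ <\ t_r(\mathcal H):=\sum_{i=1}^N\sum_{l>r}\sigma_l(H_{(i)}).\tag{3}$$
We call this condition $\mathrm{NSP}(r)$. Their restricted isometry and spherical section guarantees are all proved through (3) or a strengthening of it.

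For matrices, the null-space conditions for both models are necessary as well as sufficient [4]–[6]. For tensors, [1] proves sufficiency only. Other work determines the order of the number of Gaussian measurements that (1) needs [7], [8], but we know of no converse to (3). This paper therefore asks: *if (1) or (2) recovers every tensor of rank $R$, for which $r$ must $\mathrm{NSP}(r)$ hold?*

## II. Notations

We use the unfoldings $X_{(i)}$ and mode products $\times_i$ of [9]. All tensors are real, of size $n\times\cdots\times n$ and order $N\ge3$. A tensor has *rank at most $R$* if all its unfoldings do. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For a matrix with compact singular value decomposition $X=U\Sigma V^\top$, we put $\operatorname{sgn}X=UV^\top$.

**Definition 1** (Uniform recovery). Let $\gamma\in(0,\infty]$. The operator $\mathfrak F$ satisfies $\mathrm{Rec}(R,\gamma)$ if every nonzero $\mathcal X^0$ of rank at most $R$ is the unique solution of (2) with $b=\mathfrak F(\mathcal X^0)$ and $\alpha=\gamma\max_i\|X^0_{(i)}\|_2$. For $\gamma=\infty$, this refers to (1). We let $R^*(r,\gamma)$ be the least $R$ such that every operator satisfying $\mathrm{Rec}(R,\gamma)$ satisfies $\mathrm{NSP}(r)$.

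The choice recommended in [1] is $\gamma=10$. Under $\mathrm{Rec}(R,\gamma)$, the null space contains no nonzero tensor of rank at most $R$, since $0$ would be a better feasible point. In particular, the null space is trivial if $R\ge n$. Throughout,
$$K:=(N-1)\sqrt r,\qquad L:=\min\Big\{\sqrt n,\ \tfrac12(N-1)r\gamma\Big\}.$$

We need three known results.

**Lemma 1** ([10]). *Let $X=U\Sigma V^\top$ as above. The right derivative of $c\mapsto\|X+cH\|_*$ at $0$ is*
$$\langle\operatorname{sgn}X,H\rangle+\|(I-UU^\top)H(I-VV^\top)\|_*.$$
*By convexity, this is a lower bound for $\|X+H\|_*-\|X\|_*$.*

**Lemma 2** (a consequence of Mirsky's inequality; see [6]). *If $\operatorname{rank}X\le R$, then*
$$\|X+H\|_*-\|X\|_*\ge\|H\|_*-2\sum_{l\le R}\sigma_l(H).$$

**Lemma 3** ([11]). *Let $S$ be a closed subset of a Euclidean unit sphere and $g$ a standard Gaussian vector. If $\mathbb E\max_{x\in S}\langle g,x\rangle<m/\sqrt{m+1}$, then some subspace of codimension at most $m$ misses $S$. Also, a standard Gaussian $n_1\times n_2$ matrix has expected spectral norm at most $\sqrt{n_1}+\sqrt{n_2}$.*

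## III. Motivations and contributions

An example shows why tensors differ from matrices. Let $N=3$, and let the null space be spanned by
$$\mathcal H=\lambda\,e_n\otimes e_n\otimes e_n+\sum_{l<n}e_l\otimes e_l\otimes e_1,\qquad 3\lambda=2(n-1)-\sqrt{n-1}.$$
Then $\mathrm{NSP}(2)$ fails, because (3) counts the singular value $\sqrt{n-1}$ of $H_{(3)}$ in full. However, the corresponding right singular vector is a multiple of an identity matrix, so a tensor of rank $R$ can cancel only $\sqrt R$ of that singular value. By Lemma 6 below, (1) recovers every tensor of rank at most $R$ whenever $4R+\sqrt R<\sqrt{n-1}$.

We show that this square-root behavior is the worst possible.

- For $r\ge2$, $\gamma\ge1$ and $L\ge300K$, the threshold $R^*(r,\gamma)$ equals $KL$ up to absolute constants (Theorems 5 and 7).
- For (1), the leading constant is exactly $1/2$ when $n^{1/(N-1)}+1\le r=o(n)$.
- As $R/r\to\infty$, recovery at rank $R$ forces $h_r/t_r\le1+(1+o(1))K^2/(8R)$ in every dimension. The constant $1/8$ is best possible.
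- Uniform recovery by (1) at rank $r$ does not give uniform recovery by (2) at rank $r$ for any finite $\gamma$. Uniform recovery at rank $2r$ does (Theorem 8).

The closest earlier observations that we know are the following. Yi and Xu [12] showed that a strict first-order null-space condition is not necessary for recovering one fixed matrix. That effect disappears for uniform matrix recovery, and Theorem 8 shows that it survives for tensors. Romera-Paredes and Pontil [13] found a different failure of the matrix theory: the tensor trace norm is not the convex envelope of the average rank. Our proof of the converse starts from the truncated higher-order singular value decomposition [14], and it uses the familiar bound on an $\ell_2$ tail by the preceding entries [15].

## IV. Converse recovery guarantees

This section proves the converse in Theorem 5 and its sharpness in Theorem 7. Theorem 8 treats the existence of a finite $\alpha$.

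### A. From recovery to the null space property

**Lemma 4.** *Assume $\mathrm{Rec}(R,\gamma)$. Let $\mathcal X\ne0$ have rank at most $R$, and let $\Pi_i$ project onto the column space of $X_{(i)}$. Then every $\mathcal H\in\mathrm{Null}(\mathfrak F)$ satisfies*
$$\sum_i\langle\operatorname{sgn}X_{(i)},H_{(i)}\rangle+\frac N\gamma\,\frac{\langle\mathcal X,\mathcal H\rangle}{\max_i\|X_{(i)}\|_2}\le\sum_i\|(I-\Pi_i)H_{(i)}\|_*.$$

*Proof.* The right derivative of the objective at $\mathcal X$ in the direction $-\mathcal H$ is nonnegative. Apply Lemma 1 and drop the projectors on the right, which can only increase the trace norms. ∎

**Theorem 5** (Converse to the tensor NSP condition). *Assume $\mathrm{Rec}(R,\gamma)$ with $\sqrt R>2K$, and put $\tilde R=(\sqrt R-2K)^2$.*

*(a) Every nonzero $\mathcal H\in\mathrm{Null}(\mathfrak F)$ satisfies $h_r(\mathcal H)<\big(1+\frac{K^2}{8\tilde R}\big)t_r(\mathcal H)$.*

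*(b) If $\tilde R\ge KL/2$, then $\mathrm{NSP}(r)$ holds. Hence*
$$R^*(r,\gamma)\le\Big\lceil\big(\sqrt{KL/2}+2K\big)^2\Big\rceil.$$

*Proof.* We may assume $R<n$. Put
$$\varepsilon=2K/\sqrt R\in(0,1),\qquad s=\lfloor\varepsilon R\rfloor,\qquad q=R-s.$$
Since $K\ge2$ and $4K^2$ is an integer smaller than $\varepsilon R=2K\sqrt R$,
$$s\ge4K^2\ge16r,\qquad s\ge K\sqrt R,\qquad(1-\varepsilon)q\ge\tilde R.\tag{4}$$

Fix a nonzero $\mathcal H\in\mathrm{Null}(\mathfrak F)$. Let $\sigma^{(i)}_l$ and $u^{(i)}_l$, $1\le l\le n$, be the singular values and left singular vectors of $H_{(i)}$. Write
$$A_i=\sum_{r<l\le s}\sigma_l^{(i)},\qquad t^{(i)}=\sum_{l>r}\sigma_l^{(i)}.$$
We have $\sum_iA_i>0$, since otherwise $\mathcal H$ would have rank at most $r$. Put $\eta=\frac15\sum_iA_i$.

*Step 1: a test tensor.* Let $U_i=\operatorname{span}\{u_l^{(i)}:l\le s\}$ and $P_i=\Pi_{U_i}$. Put
$$C_i=\bigotimes_{j\ne i}U_j,\qquad \mathcal Y=\mathcal H\times_1P_1\cdots\times_NP_N,$$
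so that $Y_{(i)}=P_iH_{(i)}\Pi_{C_i}$.

Tensors whose unfoldings all have rank $s$ are dense in $\bigotimes_iU_i$. For such a tensor $\mathcal Y'$,
$$\langle\operatorname{sgn}Y'_{(i)},H_{(i)}\rangle=\langle\operatorname{sgn}Y'_{(i)},Y_{(i)}\rangle\ge\|Y'_{(i)}\|_*-\|Y_{(i)}-Y'_{(i)}\|_*.$$
Also $\langle\mathcal Y',\mathcal H\rangle=\langle\mathcal Y',\mathcal Y\rangle$ and $\|Y_{(i)}\|_2\le\|\mathcal Y\|_F$. We can therefore fix $\mathcal Y'$ so close to $\mathcal Y$ that
$$\sum_i\langle\operatorname{sgn}Y'_{(i)},H_{(i)}\rangle+\frac N\gamma\frac{\langle\mathcal Y',\mathcal H\rangle}{\max_i\|Y'_{(i)}\|_2}\ge\sum_i\|Y_{(i)}\|_*+\frac N\gamma\|\mathcal Y\|_F-\eta.\tag{5}$$

Let $V_i\subset C_i$ be the row space of $Y'_{(i)}$, and let $W_i$ be its orthogonal complement in $C_i$. By (4), $\dim W_i=s^{N-1}-s\ge q$. Put
$$B_i=(I-P_i)H_{(i)},\qquad B_i'=B_i\Pi_{W_i},$$
and for $l>s$ put
$$a_l^{(i)}=u_l^{(i)\top}(B_i'B_i'^\top)^{1/2}u_l^{(i)},\qquad y_l^{(i)}=\tfrac12\big(\sigma_l^{(i)}+a_l^{(i)}\big).$$
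The square root is operator monotone, so $(B_i'B_i'^\top)^{1/2}\preceq(B_iB_i^\top)^{1/2}$. Consequently
$$0\le y_l^{(i)}\le\sigma_l^{(i)},\qquad \sum_{l>s}\sigma_l^{(i)}a_l^{(i)}=\operatorname{tr}\big[(B_iB_i^\top)^{1/2}(B_i'B_i'^\top)^{1/2}\big]\ge\|B_i'\|_F^2.\tag{6}$$

Let $\Lambda_i$ index the $q$ largest of the numbers $y_l^{(i)}$, and let $\mu_i$ be their mean. Let $Q_i$ project onto $\operatorname{span}\{u_l^{(i)}:l\in\Lambda_i\}$. Since $\dim W_i\ge q$, we can extend $\operatorname{sgn}(Q_iB_i')$ to a partial isometry $F_i$ with $F_iF_i^\top=Q_i$ and rows in $W_i$. Then
$$\langle F_i,H_{(i)}\rangle=\|Q_iB_i'\|_*=\|Q_i(B_i'B_i'^\top)^{1/2}\|_*\ge\sum_{l\in\Lambda_i}a_l^{(i)}.\tag{7}$$

Let $\mathcal F_j$ be the tensor with mode-$j$ unfolding $F_j$. It lies in $U_1\otimes\cdots\otimes U_j^\perp\otimes\cdots\otimes U_N$. For $\tau>0$, the test tensor is
$$\mathcal X_\tau=\mathcal Y'+\tau\sum_j\mathcal F_j.$$
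Its mode-$i$ unfolding is $M_{i,\tau}+\tau F_i$, where $M_{i,\tau}$ has column space $U_i$ and rows in $V_i\oplus C_i^\perp$. The two summands have orthogonal column spaces and orthogonal row spaces. So the unfolding has rank $R$, column projector $P_i+Q_i$, and sign $\operatorname{sgn}M_{i,\tau}+F_i$.

As $\tau\to0$, $M_{i,\tau}\to Y'_{(i)}$ with constant rank, so the signs converge. Apply Lemma 4 to $\mathcal X_\tau$. Its right-hand side is $\sum_i\sum_{l>s,\,l\notin\Lambda_i}\sigma_l^{(i)}$. Letting $\tau\to0$ and using (5) and (7), we obtain
$$\sum_i\|Y_{(i)}\|_*+\frac N\gamma\|\mathcal Y\|_F\le t_r-\sum_i(A_i+2q\mu_i)+\eta.\tag{8}$$

*Step 2: the loss from truncation.* For $T\subset\{1,\dots,N\}$, let $\mathcal H_T$ result from applying $I-P_j$ to $\mathcal H$ in the modes $j\in T$ and $P_j$ in the other modes. These tensors are mutually orthogonal, they sum to $\mathcal H$, and $\mathcal H_\emptyset=\mathcal Y$.

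Fix $i$. The sum of the $r$ largest singular values is a norm, bounded by $\sqrt r\,\|\cdot\|_F$. Applying it to $P_iH_{(i)}$ gives
$$\sum_{l\le r}\sigma_l^{(i)}\le\|Y_{(i)}\|_*+\sqrt r\,\Big\|\sum_{T\ne\emptyset,\ i\notin T}\mathcal H_T\Big\|_F.\tag{9}$$
The mode-$j$ unfolding of $\mathcal H_{\{j\}}$ is $B_j'+B_j\Pi_{V_j}$, and $\|B_j\Pi_{V_j}\|_F\le\sqrt s\,\sigma_s^{(j)}$. Put $b_j=\|B_j'\|_F$. The last norm in (9) is then at most $\sum_{j\ne i}\sqrt s\,\sigma_s^{(j)}+\zeta$, where
$$\zeta^2=\sum_{j\ne i}b_j^2+\sum_{|T|\ge2,\ i\notin T}\|\mathcal H_T\|_F^2.$$
For $j\ne i$, define $z_j\ge0$ by
$$z_j^2=b_j^2+\sum_{|T|\ge2,\ i\notin T,\ j\in T}\|\mathcal H_T\|_F^2.$$
Then $b_j\le z_j\le\min\{\zeta,\|B_j\|_F\}$. Each set $T$ in the definition of $\zeta$ is counted for at least two values of $j$, so $2\zeta^2\le\sum_{j\ne i}(z_j^2+b_j^2)$. Omitting terms with $z_j=0$, we get
$$\zeta\le\sum_{j\ne i}\frac{z_j^2+b_j^2}{2z_j}\le\sum_{j\ne i}\frac{\|B_j\|_F^2+b_j^2}{2\|B_j\|_F}\le\sum_{j\ne i}\frac{\sum_{l>s}\sigma_l^{(j)}y_l^{(j)}}{\|B_j\|_F}\le\sum_{j\ne i}\|y^{(j)}\|_2.$$
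The second inequality holds because $z+b_j^2/z$ increases for $z\ge b_j$. The third follows from (6), and the fourth is Cauchy–Schwarz. Summing (9) over $i$ now gives
$$h_r\le\sum_i\|Y_{(i)}\|_*+K\sum_j\big(\sqrt s\,\sigma_s^{(j)}+\|y^{(j)}\|_2\big).\tag{10}$$

*Step 3: comparison.* The entries of $y^{(j)}$ in $\Lambda_j$ are at most $\sigma_s^{(j)}$ and sum to $q\mu_j$. The other entries are at most $\mu_j$ and sum to at most $\min\{n\mu_j,t^{(j)}\}$. Hence
$$\|y^{(j)}\|_2\le\sqrt{\sigma_s^{(j)}q\mu_j}+\sqrt{\mu_j\min\{n\mu_j,t^{(j)}\}}.$$
By the arithmetic–geometric mean inequality,
$$K\sqrt{\sigma_s^{(j)}q\mu_j}\le2\varepsilon q\mu_j+\frac{K^2}{8\varepsilon}\sigma_s^{(j)}.$$
By (4),
$$K\sqrt s+\frac{K^2}{8\varepsilon}\le\frac s2+\frac s{16}\le\frac35(s-r),$$
and $(s-r)\sigma_s^{(j)}\le A_j$. Combine these estimates with (8) and (10). Since $\eta<\frac25\sum_jA_j$ and $(1-\varepsilon)q\ge\tilde R$,
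$$h_r-t_r+\frac N\gamma\|\mathcal Y\|_F<\sum_j\Big[K\sqrt{\mu_j\min\{n\mu_j,t^{(j)}\}}-2\tilde R\mu_j\Big]\le\frac{K^2}{8\tilde R}\,t_r.\tag{11}$$
The last step maximizes $K\sqrt{\mu t^{(j)}}-2\tilde R\mu$ over $\mu\ge0$. This proves (a).

For (b), suppose $h_r\ge t_r$. Then some bracket in (11) is positive, so $2\tilde R<K\sqrt n$. Moreover $t_r\le h_r\le N\sqrt r\,\|\mathcal H\|_F$, and therefore
$$\|\mathcal H-\mathcal Y\|_F^2\le\sum_j\|B_j\|_F^2\le\sum_j\sigma_s^{(j)}t^{(j)}\le\frac{t_r^2}{s-r}\le\frac35\|\mathcal H\|_F^2.$$
Here we used $N^2r\le\frac94K^2$ and $s-r\ge\frac{15}4K^2$. It follows that
$$\|\mathcal Y\|_F\ge\tfrac12\|\mathcal H\|_F\ge\frac{t_r}{2N\sqrt r}.$$
Now (11) gives $\frac1{2\gamma\sqrt r}<\frac{K^2}{8\tilde R}$, that is, $2\tilde R<\frac12K(N-1)r\gamma$. Thus $2\tilde R<KL$, contrary to the hypothesis of (b). ∎

**Remark 1.** Rank one is exceptional: $R^*(1,\gamma)\le2N^2+2$ for every $n$.

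Indeed, assume $\mathrm{Rec}(R,\gamma)$ with $R=2N^2+2<n$, and form $\mathcal Y$ with $s=R$. Lemma 4, applied to $\mathcal Y'\to\mathcal Y$, gives $\sum_i\|Y_{(i)}\|_*\le t_R$. The row $u_1^{(i)\top}Y_{(i)}$ is an orthogonal projection of $u_1^{(i)\top}H_{(i)}$, so
$$\sigma_1^{(i)}-\|Y_{(i)}\|_*\le\|\mathcal H-\mathcal Y\|_F^2/\sigma_1^{(i)}.$$
Suppose $\|\mathcal H\|_F=1$ and $t_1\le h_1$, so that $t_1\le N$. Then
$$\sum_i\frac1{\sigma_1^{(i)}}\le\sum_i\|H_{(i)}\|_*\le2N,\qquad\|\mathcal H-\mathcal Y\|_F^2\le\frac{N(t_1-t_R)}{R-1}.$$
Since $t_1>t_R$, we get $h_1\le t_R+2N^2(t_1-t_R)/(R-1)<t_1$, a contradiction.

### B. Recovery without the null space property

We next generalize the example of Section III. We also enlarge its null space, so that few measurements are needed.

**Lemma 6.** *Let $d\in\{1,2\}$, $w\ge0$ and $\gamma\in[1,\infty]$. Let $a,p,k,R$ be positive integers with $a+p=r$, $p\mid k$ and $a+k\le n$. If $d=1$, assume also $k\le p^{N-1}$. Suppose*
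$$\Delta:=d(k-2R)-w-(N-d)\sqrt{pR}-\frac1\gamma\Big(\frac{3w}{2\sqrt a}+N\sqrt{pR}\Big)>0.$$
*Then some operator with at most $(64N^2R+r)n^{N-1}$ measurements satisfies $\mathrm{Rec}(R,\gamma)$ and has a nonzero null tensor $\mathcal H$ with*
$$h_r(\mathcal H)\ge w+(N-d)\sqrt{kp},\qquad t_r(\mathcal H)<dk.\tag{12}$$
*In particular, $\mathrm{NSP}(r)$ fails if $w=w_0:=dk-(N-d)\sqrt{kp}$.*

*Proof.* Choose words $c^1,\dots,c^k\in\{1,\dots,p\}^{N-d}$ by listing $k/p$ cosets of the diagonal subgroup of $\mathbb Z_p^{N-d}$. If $d=1$, take distinct cosets. In every position, each letter occurs $k/p$ times. Put $\mathcal H=\mathcal S+\mathcal Z$, where
$$\mathcal S=\lambda\sum_{l=n-a+1}^ne_l^{\otimes(N-1)}\otimes e_n,\qquad\mathcal Z=\sum_{l=1}^ke_l^{\otimes d}\otimes e_{c^l_1}\otimes\cdots\otimes e_{c^l_{N-d}}.$$
Choose $\lambda\ge0$ so that $\sum_i\|S_{(i)}\|_*=\lambda((N-1)a+\sqrt a)=w$. Then
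$$N\|S_{(N)}\|_*=N\lambda\sqrt a\le\frac{3w}{2\sqrt a}.$$

The rows of each $Z_{(i)}$ have disjoint supports. Thus $Z_{(i)}$ has $k$ singular values equal to $1$ if $i\le d$, and $p$ singular values equal to $\sqrt{k/p}$ if $i>d$. The tensors $\mathcal S$ and $\mathcal Z$ use disjoint indices in every mode, so the nonzero singular values of $H_{(i)}$ are those of $S_{(i)}$ together with those of $Z_{(i)}$. Selecting all those of $\mathcal S$ and $p$ of those of $\mathcal Z$ in each mode proves (12).

Apply Lemma 3 to the set of unit tensors $\mathcal G$ with $\|G_{(N)}\|_*\le4N\sqrt R$. The expectation in that lemma is at most $8N\sqrt{Rn^{N-1}}$, so some subspace of codimension at most $64N^2Rn^{N-1}+1$ misses this set. Let $\mathbb G$ consist of the tensors in that subspace which vanish on every mode-$N$ slice where $\mathcal H$ is nonzero. There are at most $r$ such slices. Take $\mathfrak F$ with null space $\mathbb R\mathcal H\oplus\mathbb G$. It needs at most the stated number of measurements.

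Let $\mathcal X\ne0$ have rank at most $R$, and let $P$ project onto the column space of $X_{(1)}$. Then $\|\mathcal Z\times_1P\|_F\le\sqrt R$, and so
$$\|(\mathcal Z\times_1P)_{(i)}\|_*\le\sqrt{pR}\qquad(i>d).\tag{13}$$
For $i>d$, the refolding of $\operatorname{sgn}X_{(i)}$ is a mode-$i$ product of $\mathcal X$ with a matrix. Like $\mathcal X$, it is therefore fixed by $\times_1P$. In inner products with these tensors, we may replace $\mathcal Z$ by $\mathcal Z\times_1P$.

Consider a nonzero null tensor $\mathcal D=c\mathcal H+\mathcal G$ with $\mathcal G\in\mathbb G$. Put
$$g=\sqrt R\,\|\mathcal G\|_F,\qquad\delta_i=\|X_{(i)}+D_{(i)}\|_*-\|X_{(i)}\|_*.$$
We have four estimates.

- For $i\le d$, the matrix $cH_{(i)}$ is obtained from $D_{(i)}$ by zeroing columns, so $\|D_{(i)}\|_*\ge|c|\|H_{(i)}\|_*$. Lemma 2 gives
$$\delta_i\ge|c|\big(k-2R-\|S_{(i)}\|_*\big)-2g.$$
- For $i>d$, the first term of Lemma 1 and (13) give
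$$\delta_i\ge-|c|\big(\|S_{(i)}\|_*+\sqrt{pR}\big)-g.$$
- For $i=N$, we may add the second term of Lemma 1. The matrix in that term differs from $D_{(N)}$ by rank at most $2R$, and $G_{(N)}$ is obtained from $D_{(N)}$ by zeroing rows. So the term is at least
$$\sum_{l>2R}\sigma_l(G_{(N)})\ge\|G_{(N)}\|_*-\sqrt2\,g.$$
- By (13) and $\|\mathcal X\|_F\le\sqrt R\,\|X_{(N)}\|_2$,
$$\frac N\alpha|\langle\mathcal X,\mathcal D\rangle|\le\frac{|c|}\gamma\Big(\frac{3w}{2\sqrt a}+N\sqrt{pR}\Big)+Ng.$$

The coefficients of $g$ add up to $2N+d+\sqrt2<4N$. Hence $N$ times the increase of the objective from $\mathcal X$ to $\mathcal X+\mathcal D$ is at least
$$|c|\Delta+\big(\|G_{(N)}\|_*-4Ng\big)>0.\qquad∎$$

**Theorem 7** (Sharpness of the converse).

*(a) If $r\ge2$, $\gamma\in[1,\infty]$ and $L\ge300K$, then*
$$KL/1000<R^*(r,\gamma)\le KL.$$

*(b) Fix $N$, and let $n\to\infty$ with $r=o(n)$ and $(r-1)^{N-1}\ge n$. Then*
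$$R^*(r,\infty)=\big(\tfrac12+o(1)\big)(N-1)\sqrt{rn}.$$

*(c) Fix $N$, and let $r\to\infty$ and $R/r\to\infty$ with $16R^2/K^2\le\min\{n-1,(r-1)^{N-1}\}$. Over the nonzero null tensors of all operators satisfying $\mathrm{Rec}(R,\infty)$,*
$$\sup\frac{h_r(\mathcal H)}{t_r(\mathcal H)}=1+(1+o(1))\frac{(N-1)^2r}{8R}.$$

*Proof.* All three upper bounds follow from Theorem 5. For the lower bounds we apply Lemma 6.

(a) Take $d=2$, $a=\lceil r/2\rceil$, $p=\lfloor r/2\rfloor$, $w=w_0$ and $R=\lfloor KL/1000\rfloor$. Let $k$ be the largest multiple of $p$ not exceeding $L^2/400$. Then $L/20\ge\sqrt k\ge L/21\ge14K$, so $a+k\le n$ and $0\le w\le2k$. Since $\gamma\ge1$,
$$\Delta\ge(N-2)\sqrt{kp}-4R-2(N-1)\sqrt{pR}-\frac{3k}{\gamma\sqrt a}.$$
We have $r/3\le p\le r/2\le a$ and $1/(\gamma\sqrt r)\le K/(2L)$. Also $R\le0.021K\sqrt k\le0.0015k$. Bounding the four terms in order gives
$$\Delta\ge(0.288-0.084-0.055-0.107)K\sqrt k>0.$$
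Thus $R^*(r,\gamma)\ge R+1>KL/1000$.

(b) Take $d=a=1$, $p=r-1$ and $w=w_0$. Let $k$ be the largest multiple of $p$ not exceeding $n-1$. Then $k\sim n$, $p\sim r$, and $w\ge0$ for large $n$. Here
$$\Delta=(N-1)\sqrt p\,(\sqrt k-\sqrt R)-2R.$$
For every fixed $\theta\in(0,\frac12)$, this is eventually positive at $R=\lfloor\theta K\sqrt n\rfloor=o(n)$.

(c) Take $d=a=1$ and $p=r-1$. Let $k$ be the largest multiple of $p$ not exceeding $16R^2/K^2$, and put
$$w=k-2R-(N-1)\sqrt{pR}-1.$$
Then $\Delta=1$, and eventually $w\ge0$ because $k/R\to\infty$. We have $(N-1)\sqrt{kp}\sim4R$ and $\sqrt{pR}=o(R)$. So (12) gives
$$\frac{h_r}{t_r}\ge1+\frac{(2+o(1))R}{k}=1+(1+o(1))\frac{K^2}{8R}.\qquad∎$$

**Remark 2.** For fixed $N$ and $r=o(n)$, the operators in (a) and (b) use $o(n^N)$ measurements. At rank $r$ they violate the null-space, restricted isometry and spherical section hypotheses of [1, Theorems 5, 6, 8, 9 and 10], since each of these implies $h_r\le t_r$. They nevertheless recover all tensors up to a rank of order $KL$.

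### C. Existence of a finite augmentation parameter

For matrices, uniform recovery by the trace norm gives the NSP. By compactness and [4], the augmented model then recovers the same matrices for some finite $\gamma$. This consequence of necessity also fails for tensors.

**Theorem 8** (Recovery by (1) versus recovery by (2)).

*(a) Let $r\ge1$ and $n\ge2r+\frac12(N-2)\sqrt r$. There are an operator satisfying $\mathrm{Rec}(r,\infty)$ and a tensor $\mathcal X^0$ of rank at most $r$ that does not solve (2) for any finite $\alpha$.*

*(b) Every operator satisfying $\mathrm{Rec}(2r,\infty)$ satisfies $\mathrm{Rec}(r,\gamma)$ for all sufficiently large finite $\gamma$.*

*Proof.* (a) Put $k=n-r$, and define $\lambda\ge1$ by
$$2(k-r\lambda)=(N-2)\lambda\sqrt r.\tag{14}$$
Let the null space be spanned by $\mathcal H=D\otimes e_1^{\otimes(N-2)}$, where $D=\operatorname{diag}(\lambda I_r,I_k)$. Let $\mathcal X$ have rank at most $r$, let $P$ project onto the column space of $X_{(1)}$, and let $c\ne0$.

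By Lemma 2, adding $c\mathcal H$ increases the trace norm in each of modes 1 and 2 by at least $|c|(k-r\lambda)$.

For $i\ge3$, write $X_{(i)}+cH_{(i)}=M_1+M_2$ with $M_2=c(\mathcal H\times_1(I-P))_{(i)}$. Then $M_1M_2^\top=0$, and $M_2\ne0$ because $\operatorname{rank}D>r$. Therefore
$$\|M_1+M_2\|_*=\operatorname{tr}(M_1M_1^\top+M_2M_2^\top)^{1/2}>\|M_1\|_*\ge\|X_{(i)}\|_*-|c|\,\|PD\|_F.$$
Since $\|PD\|_F\le\lambda\sqrt r$, summing over the modes and using (14) gives $\|\mathcal X+c\mathcal H\|_*>\|\mathcal X\|_*$. This is $\mathrm{Rec}(r,\infty)$.

Now take $\mathcal X^0=\operatorname{diag}(I_r,0)\otimes e_1^{\otimes(N-2)}$. For small $c>0$,
$$N\|\mathcal X^0-c\mathcal H\|_*=2\big(r(1-c\lambda)+ck\big)+(N-2)\sqrt{r(1-c\lambda)^2+c^2k}.$$
By (14), this equals $N\|\mathcal X^0\|_*+O(c^2)$. On the other hand,
$$\|\mathcal X^0-c\mathcal H\|_F^2=\|\mathcal X^0\|_F^2-2r\lambda c+O(c^2).$$
So for every finite $\alpha$, a small $c>0$ lowers the objective of (2).

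(b) We may assume that the null space is nontrivial, so $2r<n$. It contains no nonzero tensor of rank at most $2r$. By compactness, there is $\kappa>0$ with $t_{2r}(\mathcal H)\ge\kappa\|\mathcal H\|_F$ for every null tensor $\mathcal H$.

Let $\mathcal X\ne0$ have rank at most $r$. Let $B_i$ be the matrix in the second term of Lemma 1 for the pair $X_{(i)},H_{(i)}$. Choose a top left singular vector $u_i$ of $B_i$ orthogonal to the columns of $X_{(i)}$.

Both tensors $\mathcal X\pm u_1\otimes\cdots\otimes u_N$ are recovered by (1). Averaging their nonnegative derivatives in the direction $\mathcal H$ gives
$$\sum_i\langle\operatorname{sgn}X_{(i)},H_{(i)}\rangle\ge-\sum_i\|(I-u_iu_i^\top)B_i\|_*\ge-\Big(1-\frac1n\Big)\sum_i\|B_i\|_*.$$
Since $B_i$ differs from $H_{(i)}$ by rank at most $2r$, Lemma 1 yields
$$N\big(\|\mathcal X+\mathcal H\|_*-\|\mathcal X\|_*\big)\ge\frac1n\sum_i\|B_i\|_*\ge\frac{t_{2r}(\mathcal H)}n\ge\frac\kappa n\|\mathcal H\|_F.$$
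Finally, $N|\langle\mathcal X,\mathcal H\rangle|/\alpha\le N\sqrt r\,\|\mathcal H\|_F/\gamma$. Thus every $\gamma>Nn\sqrt r/\kappa$ suffices. ∎

## V. Conclusion

We have shown that the tensor null-space property is not necessary for uniform recovery, even up to a constant factor in the rank. For fixed $N$ and $\gamma\ge1$, the recovery rank that forces $\mathrm{NSP}(r)$ grows like $\min\{\sqrt{rn},\gamma r^{3/2}\}$. For the trace norm model, we found its leading constant when $n^{1/(N-1)}+1\le r=o(n)$. We also showed that uniform recovery by the trace norm need not carry over to the augmented model at the same rank.

Some directions remain open. For smaller $r$, and for finite $\gamma$, we have determined the threshold only up to absolute constants. We have not determined it for $r$ proportional to $n$ beyond these bounds, and we have not treated unequal dimensions or ranks. It would also be useful to know whether $2r$ can be replaced by $r+1$ in Theorem 8(b).
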